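# Exact Constants and High-Dimensional Limits for Adversarially Robust Gaussian Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimax excess risk of adversarially robust classification of two Gaussians with unknown mean and covariance. For adversarial signal-to-noise ratio $r\gtrsim1$, Dan, Wei and Ravikumar (2020) gave large-sample upper and lower bounds that differ by a factor $r^2$. We close this gap and identify the constant. For every perturbation norm and every $d\ge2$, the minimax excess risk is
$$(1+o(1))\,\frac{e^{-r^2/8}}{\sqrt{2\pi}}\Big(\frac r4+\frac1r\Big)\frac{d-1}{n}$$
whenever $(r^2+r^{-2})d/n\to0$. When $d/n\to\gamma\in(0,\infty)$, we determine the risk for every norm and every $r$ within a factor $1+O(\min\{1,\gamma/r^2\})$. For $\gamma<1$, its exponent at large $r$ is $(1-\gamma)r^2/8$ rather than $r^2/8$. Finally, when the covariance is known, we compute the exact limiting risk for the hardest norm. It has a phase transition at $n=d/r^2$, below which no learner beats a constant classifier.

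## 1 Introduction

A classifier that must withstand perturbations of its input can need far more data than one that need only be accurate. Schmidt et al. (2018) demonstrated this in a mixture of two Gaussians, which has since become a basic model for the statistics of robust learning.

The closest work to ours is Dan et al. (2020). They introduced the adversarial signal-to-noise ratio (AdvSNR) and posed the minimax problem over all models whose AdvSNR is $r$. For $r$ bounded away from zero, they showed that a plug-in classifier has excess risk $O_P(e^{-r^2/8}\,r\,d/n)$, and they gave a lower bound of order $e^{-r^2/8}\,d/(rn)$. They removed the factor $r^2$ from the upper bound when the covariance is known. To our knowledge, these remain the best bounds for their problem.

Three questions remain. Is the factor $r^2$ a real cost of an unknown covariance? What happens when the sample size is comparable to the dimension? Once the AdvSNR is fixed, does the choice of norm still matter?

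### 1.1 Our contributions

- **The exact constant.** Theorems 3.1 and 4.1 determine the minimax excess risk up to a factor $1+o(1)$, uniformly over norms. The dimension may be fixed or growing, and $r$ may tend to zero or infinity. The factor $r^2$ is unavoidable.
- **Every ratio $d/n$.** Theorem 3.2 gives the exact worst-case limit of the plug-in classifier over all norms when $d/n\to\gamma<1$. Together with Theorem 4.2, it determines the minimax excess risk for all $\gamma$ and $r$ within a universal constant. The ratio of the bounds tends to one as $\gamma/r^2\to0$.
- **The hardest norm.** For known covariance, Theorem 4.3 gives the exact limit of the largest minimax risk over all norms. For suitable polytope norms, learning is impossible when $\gamma\ge r^2$. Without an adversary, nontrivial accuracy with known covariance is possible at every $\gamma$.

With unknown covariance and fixed $\gamma<1$, our minimax bounds do not coincide exactly. Section 5 quantifies the remaining gap.

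### 1.2 Other related works

Bhagoji et al. (2019) found the optimal robust classifier in this model, and Dobriban et al. (2020) treated imbalanced classes. Javanmard and Soltanolkotabi (2022) used Gaussian comparison to derive the high-dimensional limits of adversarial training against $\ell_p$ perturbations. Their results describe particular training procedures and do not give minimax lower bounds. Zhang et al. (2026) study nonparametric robust classification. Yang and Yuan (2026) obtain local minimax constants in fixed dimension for the related problem of linear optimization with an unknown mean.

Without an adversary, minimax rates appear in Li et al. (2017), Cai and Zhang (2019) and Minsker et al. (2025). The error of Fisher's rule is classical, both in fixed dimension (Efron, 1975) and in proportional dimension (Deev, 1970; see also Wang and Jiang, 2018).

Our proofs borrow the convex Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2014) and a conjugate prior of the type introduced by Kiefer and Schwartz (1965). Comparison with a denoising problem at an inflated noise level is familiar from constrained regression (Han, 2023). Our hard norm combines random spherical codes (Shannon, 1959) with the use of random polytopes as extremal norms (Gluskin, 1981).

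### 1.3 Notations

We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $\|x\|_A^2=x^TAx$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$, and $x_+=\max(x,0)$. The letters $c,C$ denote positive universal constants. "With high probability" means with probability tending to one. Throughout, $a=r/2$.

## 2 Preliminaries

**Conditional Gaussian model.** Under $P_{\mu,\Sigma}$, the label $y$ is uniform on $\{\pm1\}$ and $x\mid y\sim N(y\mu,\Sigma)$ in $\mathbb R^d$, with $\Sigma\succ0$. A learner sees $n$ independent pairs. The vectors $\xi_i=y_ix_i$ are $N(\mu,\Sigma)$ and are independent of the labels.

**Robust risk.** Let $B$ be the unit ball of a norm, let $\varepsilon>0$, and put $K=\varepsilon B$. The robust risk is
$$R_{\mu,\Sigma}(f)=P_{\mu,\Sigma}\big(\exists z\in K:\ f(x+z)\ne y\big).$$
The standard risk $R^{\rm std}$ corresponds to $K=\{0\}$. Perturbing $x$ by $-yz$ shows that
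$$R_{\mu,\Sigma}(f)\ge R^{\rm std}_{\mu-z,\Sigma}(f)\qquad(z\in K).\tag{1}$$
Let $h(w)=\max_{z\in K}w^Tz$. The classifier $f_w(x)=\operatorname{sgn}(w^Tx)$ has robust risk $\bar\Phi(m(w))$, where the *margin* is
$$m(w)=\frac{M(w)}{\|w\|_\Sigma},\qquad M(w)=w^T\mu-h(w).$$
We let $f_0$ be a constant classifier and set $m(0)=0$.

**Robust Bayes classifier.** We use the following result in the form given by Dan et al. (2020).

**Theorem 2.1** (Bhagoji et al., 2019). *Let $z$ minimize $\|\mu-z\|_{\Sigma^{-1}}$ over $K$, and let $w_0=\Sigma^{-1}(\mu-z)$. Then $f_{w_0}$ minimizes the robust risk over all classifiers, and its risk is $\bar\Phi(\|w_0\|_\Sigma)$.*

The minimizer $z$ is characterized by the first-order condition
$$z\in K,\qquad w_0^Tz=h(w_0).\tag{2}$$

**AdvSNR and minimax risk.** The AdvSNR is $2\|w_0\|_\Sigma$. Let $D_{B,\varepsilon}(r)$ be the set of $(\mu,\Sigma)$ for which it equals $r>0$, and let $D_{\rm std}(r)$ be the corresponding set for $K=\{0\}$. Define
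$$\mathcal E(\hat f)=\sup_{(\mu,\Sigma)\in D_{B,\varepsilon}(r)}\mathbb E\,R_{\mu,\Sigma}(\hat f)-\bar\Phi(a),\qquad \mathfrak M_B=\inf_{\hat f}\mathcal E(\hat f).$$
Learners may be nonlinear and randomized, and may know $K$ and $r$. We write $\mathfrak M_B^I$ for the minimax risk over the subclass with $\Sigma=I$. Any known covariance reduces to this case after a linear change of $B$.

Two quantities govern the large-sample regime:
$$\eta=(r^2+r^{-2})\frac dn,\qquad \rho=\varphi(a)\frac{1+a^2}{2a}\,\frac{d-1}{n}=\frac{e^{-r^2/8}}{\sqrt{2\pi}}\Big(\frac r4+\frac1r\Big)\frac{d-1}n .$$
Three margins govern the regime $d/n\to\gamma$:
$$\Lambda=a^2\sqrt{\frac{1-\gamma}{a^2+\gamma}},\qquad \psi=\min_{0<q\le1}\Big\{\frac aq-\sqrt{\gamma(1-q^2)}\Big\},$$
$$\Psi=\min_{\beta\ge a}F(\beta),\qquad F(\beta)=\beta-\sqrt{\gamma(1+\beta^2)(1-a^2/\beta^2)}.$$
The formulas for $\Lambda$ and $\Psi$ apply when $\gamma<1$. For $\gamma\ge1$ we set $\Lambda=\Psi=0$. We convert margins to excess risks by
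$$H(m)=\bar\Phi(m_+)-\bar\Phi(a).$$

## 3 The Plug-in Estimator and Risk Upper Bounds

We analyze the estimator of Dan et al. (2020). It solves one convex program and does not use $r$.

> **Algorithm 1.**
> 1. Compute $\hat\mu=\frac1n\sum_i\xi_i$ and $\hat\Sigma=\frac1n\sum_i(\xi_i-\hat\mu)(\xi_i-\hat\mu)^T$.
> 2. Find the minimizer $\hat z$ of $\|\hat\mu-z\|_{\hat\Sigma^{-1}}$ over $z\in K$.
> 3. Return $\hat w=\hat\Sigma^{-1}(\hat\mu-\hat z)$.

**Theorem 3.1.** *For every norm, every $d\ge2$ and every $r>0$, if $\eta\le c$, then*
$$\mathcal E(f_{\hat w})\le(1+C\sqrt\eta)\,\rho.$$

**Theorem 3.2.** *Fix $r>0$ and let $n\to\infty$ with $d/n\to\gamma\in(0,\infty)$. Take any sequence of norms and of parameters in $D_{B,\varepsilon}(r)$.*

*(i) If $\gamma<1$, then $m(\hat w)\ge\Psi-o_P(1)$. There is such a sequence for which $m(\hat w)\to\Psi$ in probability.*

*(ii) If $\Sigma$ replaces $\hat\Sigma$ in Algorithm 1, then $m(\hat w)\ge\psi-o_P(1)$ for every $\gamma$.*

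When the guaranteed margin is not positive, a learner can use a constant classifier instead. Since risks are bounded, it follows that for every $\gamma$,
$$\limsup_n\,\sup_B\mathfrak M_B\le H(\Psi),\qquad \limsup_n\,\sup_B\mathfrak M_B^I\le H(\psi).\tag{3}$$

**Comparison to Dan et al. (2020).** Theorem 3.1 replaces their $O_P$ statement by a finite-sample bound in expectation with the optimal constant, and it removes the assumption $r\gtrsim1$. Their analysis uses $\hat w\to w_0$, which fails in general in the regime of Theorem 3.2.

**Proof sketch.** For Theorem 3.1, Pythagoras' theorem bounds $a^2-m(\hat w)^2$ by the squared estimation error orthogonal to $\hat w$. This accounts for the $d-1$ degrees of freedom. For Theorem 3.2, estimating the covariance acts like multiplying the noise in $\hat\mu$ by $\sqrt{1+\beta^2}$, where $\beta$ is the empirical margin. A supporting hyperplane of $K$ forces the cosine between the learned and optimal directions to be at least $a/\beta$ in the limit. These two facts give $F(\beta)$.

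## 4 Minimax Lower Bounds

The first two bounds hold for every norm.

**Theorem 4.1.** *Along any sequence of $(n,d,r,B,\varepsilon)$ with $d\ge2$ and $\eta\to0$,*
$$\mathfrak M_B\ge(1-o(1))\,\rho.$$
*Hence $\mathfrak M_B/\rho\to1$, and Algorithm 1 attains the minimax constant.*

**Theorem 4.2.** *Fix $r>0$ and let $d/n\to\gamma\in(0,\infty)$. Then*
$$\liminf_n\,\inf_B\mathfrak M_B\ge H(\Lambda).$$

The third result concerns the hardest norm.

**Theorem 4.3.** *Fix $r>0$ and let $d/n\to\gamma\in(0,\infty)$. Then*
$$\lim_n\,\sup_B\mathfrak M^I_B=H(\psi).$$
*This equals the excess risk $\frac12-\bar\Phi(a)$ of a constant classifier if and only if $\gamma\ge r^2$.*

**Comparison to Dan et al. (2020).** Their lower bound transfers the identity-covariance bound of Li et al. (2017) to the robust problem. Theorem 4.1 is larger by a factor of order $1+r^2$, because our prior varies the mean and covariance together.

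We use their map from standard to robust models, with one extra step. The map shifts the mean and therefore changes the law of the training sample. This change must be controlled. For example, with $\Sigma=I$ and the Euclidean norm, the excess risk of $f_{\hat\mu}$ tends to zero as $\varepsilon\to\infty$ at fixed $n,d,r$. Lemma 6.3 makes the shift negligible by rescaling the covariance, as the class $D_{B,\varepsilon}(r)$ permits. Theorem 4.3 exceeds the standard risk and needs a different construction.

**Proof sketch.** For Theorems 4.1 and 4.2, we compare a prior of exactly fixed signal-to-noise ratio with a prior whose posterior is Gaussian. For Theorem 4.3, the facet normals of $K$ form a random code at a rate just above channel capacity. The learner cannot identify the facet that faces $\mu$. The code is still small enough that $K$ extends far in the direction of the posterior mean.

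## 5 Comparing Adversarial and Standard Rates

Without an adversary, $H(\Lambda)$ is the classical limiting excess risk of Fisher's rule at signal-to-noise ratio $r$. By (3) and Theorem 4.2, every sequence of norms satisfies
$$H(\Lambda)\le\liminf\mathfrak M_B\le\limsup\mathfrak M_B\le H(\Psi).$$
Since $\mathfrak M_B\ge\mathfrak M_B^I$, the hardest norms also obey the lower bound $H(\psi)$. The next proposition, proved in Appendix A, compares these bounds.

**Proposition 5.1.** *For all $r,\gamma>0$:*

*(i) $H(\Psi)\le\big(1+C\min\{1,\gamma/r^2\}\big)H(\Lambda)$.*

*(ii) $H(\Psi)\le\big(1+C\min\{r^2,\gamma/r^2\}\big)\max\{H(\Lambda),H(\psi)\}$.*

*(iii) If $r\ge2$, then $\Psi>0$ exactly when $\gamma<1$. If $r<2$, then $\Psi>0$ exactly when $\gamma<16r^2/(4+r^2)^2$.*

At equal signal-to-noise ratio, robustness therefore costs at most a universal factor in limiting excess risk. The two extremes of signal strength behave differently.

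- **Strong signals.** Fix $\gamma<1$ and let $r\to\infty$ after $n$. For every norm, the excess risk is $(1+O(r^{-2}))H(\Lambda)=\exp\{-(1-\gamma+o(1))r^2/8\}$. The rate $e^{-(1/8+o(1))r^2}d/n$ thus cannot extend to this regime. For every $r\ge2$ and every norm, the threshold for nontrivial learning is exactly $\gamma=1$.
- **Weak signals.** Take $\gamma=r^2$ and let $r\to0$. The hardest norms have limiting excess risk $H(0)$, and $H(0)/H(\Lambda)\to(1-5^{-1/2})^{-1}\approx1.81$. Here robustness has a cost beyond its effect on the signal-to-noise ratio.

By (ii), $H(\Psi)$ describes the hardest norm with unknown covariance within a factor $1+C\sqrt\gamma$, uniformly in $r$. We do not determine the exact limit at fixed $r$ and $\gamma<1$. Our hard norms have exponentially many facets, and we do not claim that the transition at $\gamma=r^2$ occurs for $\ell_p$ norms.

## 6 Proofs and further details

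Algorithm 1 is equivariant under invertible linear maps applied to both the data and $K$. In Sections 6.1 and 6.2 we therefore take $\Sigma=I$. By (2),
$$\mu=z+au,\qquad |u|=1,\qquad z\in K,\qquad h(u)=u^Tz.$$
Put $g=\hat\mu-\mu\sim N(0,I/n)$ and $S=\hat\Sigma=Z^TZ/n$. Here $Z$ is an $(n-1)\times d$ standard Gaussian matrix independent of $g$.

### 6.1 Proof of Theorem 3.1

Let $\Pi_v$ denote the orthogonal projection onto $v^\perp$, and set
$$\nu_0=g-a(S-I)u,\qquad \omega=\|S-I\|+|g|/a.$$

**Lemma 6.1.** *Let $m=m(\hat w)$. Then $m\ge-|g|$. If $\omega\le1/8$, then $m\ge a(1-4\omega)$ and*
$$W:=a^2-m^2\le\min\big\{4a^2\omega^2,\ |\Pi_u\nu_0|^2+10a^2\omega^3\big\}.$$

*Proof.* Put $\nu=g-(S-I)\hat w$, so that $\mu-\hat z=\hat w-\nu$. Condition (2) for the empirical problem gives
$$M(\hat w)=\hat w^T(\mu-\hat z)=\hat w^TS\hat w-g^T\hat w,$$
and hence $m\ge-|g|$.

Let $\Delta=\hat w-au$. The population and empirical versions of (2) give $\Delta^T(\hat z-z)\ge0$. Since $\hat z-z=\nu-\Delta$, we get $|\Delta|\le|\nu|$. Also $|\nu-\nu_0|\le\omega|\Delta|$ and $|\nu_0|\le a\omega$. For $\omega\le1/8$ it follows that
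$$|\Delta|\le|\nu|\le2a\omega,\qquad|\nu-\nu_0|\le2a\omega^2.$$
With $v=\hat w/|\hat w|$, we have $m=v^T(\mu-\hat z)=|\hat w|-v^T\nu\ge a(1-4\omega)$. Because $\hat z\in K$,
$$a^2\le|\mu-\hat z|^2=m^2+|\Pi_v\nu|^2.$$
This gives $W\le4a^2\omega^2$. Finally, $\|\Pi_v-\Pi_u\|\le|\Delta|/a\le2\omega$, so $|\Pi_v\nu|\le|\Pi_u\nu_0|+4a\omega^2$. Squaring gives the other bound. ∎

On the event $\omega\le1/8$, the excess risk is
$$\int_m^a\varphi\le\frac1m\int_m^at\varphi(t)\,dt=\frac{\varphi(a)}m(e^{W/2}-1).$$
By Lemma 6.1, this is at most
$$\frac{\varphi(a)}{2a}\Big(|\Pi_u\nu_0|^2+Ca^2\omega^3+Ca^4\omega^4e^{2a^2\omega^2}\Big).\tag{4}$$
An off-diagonal entry of $S$ has mean zero and variance $(n-1)/n^2$. Thus $\mathbb E|\Pi_u\nu_0|^2\le(1+a^2)(d-1)/n$, and the first term of (4) contributes at most $\rho$.

For the other terms, let $\kappa=(1+1/a)\sqrt{d/n}$. Then
$$(1+a^2)\kappa^2\le C\eta,\qquad \rho\ge c\,\varphi(a)\,a\kappa^2.$$
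With probability at least $1-3e^{-t^2/2}$, the singular values of $Z$ lie within $\sqrt d+t$ of $\sqrt{n-1}$, and $\sqrt n|g|\le\sqrt d+t$ (Wainwright, 2019, Chapters 2 and 6). Consequently,
$$\mathbb P\big(\min(\omega,1)>C\kappa(1+t)\big)\le3e^{-t^2/2}\qquad(t\ge0).$$
For small $\eta$, the last two terms of (4) therefore contribute at most
$$C\varphi(a)\,a\kappa^2(\kappa+a^2\kappa^2)\le C\sqrt\eta\,\rho.$$

The event $\omega>1/8$ has probability at most $3e^{-c/\kappa^2}$, and the excess risk is always at most $a+|g|$. Since $\mathbb E(a+|g|)^2\le4a^2$, Cauchy–Schwarz bounds the contribution of this event by $Cae^{-c/\kappa^2}$. As $\kappa^{-2}\ge a^2/(C\eta)$, this is at most $Ca\varphi(a)\kappa^3\le C\sqrt\eta\,\rho$ for small $\eta$. ∎

### 6.2 Proof of Theorem 3.2

**Lemma 6.2** (Thrampoulidis et al., 2014, Theorem II.1 and inequality (21)). *Let $V,U$ be compact and let $\phi$ be continuous. Let $Z,\zeta,\zeta'$ have independent standard Gaussian entries, and set*
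$$T=\min_{v\in V}\max_{y\in U}\{y^TZv+\phi(v,y)\},\qquad T'=\min_{v\in V}\max_{y\in U}\{|v|\zeta^Ty+|y|\zeta'^Tv+\phi(v,y)\}.$$
*Then $\mathbb P(T<t)\le2\mathbb P(T'\le t)$. If both sets are convex and $\phi$ is convex-concave, then also $\mathbb P(T>t)\le2\mathbb P(T'\ge t)$.*

Assume $\gamma<1$. Let $g'=-\zeta'/\sqrt n$, which is an independent copy of $g$, and let $\chi=|\zeta|/\sqrt n=1+o_P(1)$. For $b>0$ define
$$X_b(v)=M(v)+g^Tv-b\|v\|_S,\qquad Y_b(v)=M(v)+(g+bg')^Tv-b\chi|v|.$$
Apply Lemma 6.2 conditionally on $g$, with $U=\{|y|\le b/\sqrt n\}$ and $\phi=-M(v)-g^Tv$. Then $T=-\max_VX_b$. On the event $|g'|\le\chi$, which has high probability, $T'=-\max_VY_b$. So for deterministic compact $V$,
$$\mathbb P(\max_VX_b>t)\le2\mathbb P(\max_VY_b\ge t)+o(1).\tag{5}$$
If $V$ is also convex,
$$\mathbb P(\max_VX_b<t)\le2\mathbb P(\max_VY_b\le t)+o(1).\tag{6}$$

**Step 1: the effective noise level.** Let $D_n(b)=\mathbb E\operatorname{dist}(\mu+\sqrt{1+b^2}\,g,K)$. This function is 1-Lipschitz. Jensen's inequality and the triangle inequality give
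$$a\le D_n(b)\le a+(1+b)\sqrt{d/n}.$$
It therefore has a fixed point $\beta_n\ge a$, and these fixed points are bounded. It suffices to argue along subsequences on which $\beta_n$ converges to some $\beta\ge a$.

Put $G=g+\beta g'$. Let $\tilde z$ be the projection of $\mu+G$ onto $K$, and set $\tilde w=\mu+G-\tilde z$ and $\tilde v=\tilde w/|\tilde w|$. Gaussian concentration gives, in probability,
$$|\tilde w|\to\beta,\qquad|G|^2\to\gamma(1+\beta^2),\qquad u^TG\to0.\tag{7}$$
Since $u^T\tilde z\le u^Tz$, we have $u^T\tilde w\ge a+u^TG$. Hence $u^T\tilde v\ge a/\beta-o_P(1)$, and
$$G^T\tilde v\le|u^TG|+|G|\sqrt{1-(u^T\tilde v)^2}\le\beta-F(\beta)+o_P(1).\tag{8}$$
Moreover $h(v)\ge v^T\tilde z$ for all $v$, with equality at $\tilde v$ by (2). Therefore
$$M(v)+G^Tv\le v^T\tilde w,\quad\text{with equality at }v=\tilde v.\tag{9}$$

**Step 2: the learned direction has a large objective.** For fixed $0<\delta<\beta$,
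$$Y_{\beta-\delta}(\tilde v)=|\tilde w|-\beta\chi+\delta(\chi-g'^T\tilde v)\ge\delta(1-\sqrt\gamma)-o_P(1).$$
Apply (6) to the unit ball. With high probability, some $v$ has empirical margin $(M(v)+g^Tv)/\|v\|_S>\beta-\delta$. Then $\hat w\ne0$, and $\hat v=\hat w/|\hat w|$ maximizes the empirical margin, by Theorem 2.1 applied to $(\hat\mu,S)$. Since $\|S\|=O_P(1)$ and $\delta$ is arbitrary,
$$X_\beta(\hat v)\ge-o_P(1).\tag{10}$$

**Step 3: directions of small margin have a small objective.** Fix $\delta>0$ and let $V=\{v:|v|=1,\ M(v)\le F(\beta)-\delta\}$. By (7) and (9), uniformly over unit vectors,
$$Y_\beta(v)\le-\tfrac\beta2|v-\tilde v|^2+o_P(1).\tag{11}$$
By (7) and (8), uniformly over $V$,
$$Y_\beta(v)\le-\delta+\sqrt{1+\beta^2}\,|v-\tilde v|+o_P(1).$$
These two bounds show that $\max_VY_\beta$ is below a fixed negative number with high probability. By (5), the same holds for $\max_VX_\beta$. Now (10) gives $\hat v\notin V$ with high probability. Hence $m(\hat w)=M(\hat v)\ge F(\beta)-o_P(1)\ge\Psi-o_P(1)$.

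**Step 4: attainment.** Let $\beta$ now be a minimizer of $F$. If $b^2-a^2\ge\gamma(1+b^2)$, then
$$F'(b)=1-\frac{\sqrt\gamma\,(b^2+a^2/b^2)}{\sqrt{(1+b^2)(b^2-a^2)}}\ge1-\frac{b^2+a^2/b^2}{1+b^2}>0.$$
Consequently,
$$\beta^2-a^2<\gamma(1+\beta^2).\tag{12}$$
Set $\lambda=\sqrt{\gamma(1+\beta^2)}-\sqrt{\beta^2-a^2}>0$, and take
$$K=[-1,1]\times\{z'\in\mathbb R^{d-1}:|z'|\le\lambda\},\qquad\mu=(1+a,0,\dots,0).$$
Write $G=(G_1,G')$. With high probability, $\tilde w=(a+G_1,(1-\lambda/|G'|)_+G')$. So (7) holds, and hence so do (10) and (11). Also $M(\tilde v)=|\tilde w|-G^T\tilde v\to\Psi$.

Here $M$ is Lipschitz uniformly in $d$. The set $\{v:|v|=1,\ |M(v)-\Psi|\ge\delta\}$ thus stays a fixed distance from $\tilde v$ with high probability. By (11), (5) and (10), it does not contain $\hat v$ with high probability. This proves (i).

**Known covariance.** In this case $\hat w$ is the vector $\tilde w$ with $G=g$. Put $q=u^T\hat v$. Then $q|\hat w|\ge a+u^Tg$, which is positive with high probability. By (9),
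$$m(\hat w)=|\hat w|-g^T\hat v\ge\frac{a+u^Tg}q-|g|\sqrt{1-q^2}-|u^Tg|.$$
We have $u^Tg\to0$ and $|g|^2\to\gamma$ in probability, and $\psi$ is continuous in $(a,\gamma)\in(0,\infty)^2$. This proves (ii). ∎

### 6.3 Proof of Theorem 4.1

**Lemma 6.3.** *For every norm and every prior $\pi$ on $D_{\rm std}(r)$,*
$$\mathfrak M_B\ge\inf_{\hat f}\int\mathbb E_{\mu,\Sigma}R^{\rm std}_{\mu,\Sigma}(\hat f)\,d\pi-\bar\Phi(a).$$

*Proof.* Given $(\mu,\Sigma)\in D_{\rm std}(r)$, let $z$ maximize $\mu^T\Sigma^{-1}z$ over $K$. By (2), $(t\mu+z,t^2\Sigma)\in D_{B,\varepsilon}(r)$ for all $t>0$.

Given a learner $\hat f$, let $\hat f_t$ multiply all training and test inputs by $t$ and then apply $\hat f$. By (1),
$$\mathcal E(\hat f)+\bar\Phi(a)\ge\mathbb E_{\mu+z/t,\Sigma}R^{\rm std}_{\mu,\Sigma}(\hat f_t)\ge\mathbb E_{\mu,\Sigma}R^{\rm std}_{\mu,\Sigma}(\hat f_t)-\min\Big\{1,\frac{\sqrt n}t\max_{z'\in K}\|z'\|_{\Sigma^{-1}}\Big\}.$$
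The last term bounds the total variation distance between the two training laws. Integrate over $\pi$, bound the first term below by the Bayes risk, and let $t\to\infty$ using dominated convergence. ∎

**Step 1: the prior.** Put $k=d-1$ and $\tau=1/a$. For $\theta\in\mathbb R^k$ and $b>0$, let $Q_{\theta,b}$ be the Gaussian law of $\xi=(\xi_0,\xi')$ given by
$$\xi'\sim N(\tau\theta,I_k),\qquad\xi_0\mid\xi'\sim N(b-\theta^T\xi',1).$$
Its mean has squared Mahalanobis norm $b^2+\tau^2|\theta|^2$.

Fix $L>0$ and set $\sigma^2=L/(n(1+\tau^2))$. Under $\theta\sim N(0,\sigma^2I_k)$, both $|\theta|^2$ and $\tau^2|\theta|^2/a^2$ have expectation $O(L\eta)$. Our prior conditions this law on the event $\tau|\theta|<a$, which has high probability, and takes $b=b_\theta=(a^2-\tau^2|\theta|^2)^{1/2}$. It is supported on $D_{\rm std}(r)$, and $b_\theta/a\to1$ in probability.

In the *surrogate model*, $\theta$ is not conditioned, and the sample comes from $Q_{\theta,\bar b}$ with $\bar b^2=a^2-\tau^2k\sigma^2$. The Kullback–Leibler divergence between the two sample laws at a given $\theta$ is $n(b_\theta-\bar b)^2/2$, and
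$$\sqrt n\,|b_\theta-\bar b|\le\frac{\sqrt n\,\tau^2\,\big||\theta|^2-k\sigma^2\big|}{\bar b}=O_P\Big(\frac{L\sqrt k}{a\sqrt n}\Big)=o_P(1).$$
The two joint laws of $\theta$ and the sample are therefore within $o(1)$ in total variation.

**Step 2: from classification to estimation.** Let $\varphi_k$ be the $N(0,I_k)$ density. The density of $Q_{\theta,b_\theta}$ is
$$p(x)=e^{-a^2/2}\varphi_k(x')\,\varphi(x_0+\theta^Tx')\,e^{b_\theta(x_0-t)},\qquad t=-(1+\tau/b_\theta)\theta^Tx'.$$
The standard excess risk of $f$ is the integral of $\frac12|p(x)-p(-x)|$ over the set where $f(x)\ne\operatorname{sgn}(x_0-t)$. Since $|\sinh y|\ge|y|$, it is at least
$$e^{-a^2/2}\,b_\theta\,\mathbb E_{x'}\int\varphi(x_0+\theta^Tx')\big((t-x_0)f(x_0,x')\big)_+dx_0,\tag{13}$$
where $x'\sim N(0,I_k)$ is independent of everything else.

Define
$$\alpha^2=(1+\tau^2)k/n,\qquad U=-(1+\tau^2)\theta^Tx'/\alpha.$$
Then $\alpha\to0$ and $\rho=a\varphi(a)\alpha^2/2$. In the surrogate model, $\mathbb EU^4\le9L^2$. Under our prior it follows that $t/\alpha=U+o_P(1)$. Also $\theta^Tx'=o_P(1)$.

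Fix $A>0$, write $[U]$ for $U$ clipped to $[-A,A]$, and put
$$\mathcal L(s)=\int_{-A}^A\big((s-y)\hat f(\alpha y,x')\big)_+dy.$$
We have $\mathcal L(s)\ge\mathcal L([s])$, and $s\mapsto\mathcal L([s])$ is bounded and Lipschitz with constants depending only on $A$. In (13), substitute $x_0=\alpha y$ and keep only $|y|\le A$. Bounded convergence and Step 1 show that the prior average of the excess risk is at least
$$\rho\,\big(2\,\mathbb E\mathcal L([U])-o(1)\big),\tag{14}$$
uniformly over learners. The expectation is now in the surrogate model.

Let $\mathcal G$ be generated by the sample, the learner's randomness and $x'$, and let $\bar U=\mathbb E([U]\mid\mathcal G)$. For each $y$, the conditional mean of the integrand of $\mathcal L([U])$ is minimized by the label $\operatorname{sgn}(y-\bar U)$. With these labels the integral equals $([U]-\bar U)^2/2$. Hence
$$2\,\mathbb E\mathcal L([U])\ge\mathbb E\operatorname{Var}([U]\mid\mathcal G).\tag{15}$$

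**Step 3: the posterior variance.** In the surrogate model, the posterior of $\theta$ is Gaussian with precision matrix
$$\Gamma=(\sigma^{-2}+n\tau^2)I_k+\sum_i\xi_i'\xi_i'^T.$$
By Jensen's inequality, $\mathbb E\operatorname{tr}\Gamma^{-1}\ge k^2/\mathbb E\operatorname{tr}\Gamma$. Thus
$$\mathbb E\operatorname{Var}(U\mid\mathcal G)=\frac{n(1+\tau^2)}k\,\mathbb E\operatorname{tr}\Gamma^{-1}\ge\frac{n(1+\tau^2)}{\sigma^{-2}+n\tau^2+n+n\tau^2\sigma^2}\ge\frac1{1+1/L+L/n}.$$
Clipping changes $U$ by at most $(\mathbb EU^4)^{1/2}/A\le3L/A$ in $L^2$, so
$$\big(\mathbb E\operatorname{Var}([U]\mid\mathcal G)\big)^{1/2}\ge(1+1/L+L/n)^{-1/2}-3L/A.$$
Combine this with (14), (15) and Lemma 6.3. Take the limit along the sequence, noting that $\eta\to0$ forces $n\to\infty$. Then let $A\to\infty$, and finally $L\to\infty$. ∎

### 6.4 Proof of Theorem 4.2

The next lemma handles arbitrary classifiers in both remaining proofs. It uses the standard device of two independent draws from the posterior.

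**Lemma 6.4.** *Fix $\tau>0$, $s\in(0,1]$, $q\in(0,1)$ and $\lambda\ge0$. For each $n$, let $\theta$ be a random unit vector, and put $\mu=\tau\theta$ and $\Sigma=I-(1-s^2)\theta\theta^T$. Let $\mathcal F$ be a $\sigma$-field that determines a unit vector $v$ and the set $K$, which may be $\{0\}$. Let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathcal F$.*

*Suppose that $\theta^Tv\to q$ and $\theta^T\theta'\to q^2$ in probability, and that $\lambda v\in K$ with high probability. Then there are random variables $\delta_n\ge0$ with $\mathbb E\delta_n\to0$ such that, simultaneously for all classifiers $f$,*
$$\mathbb E[R_{\mu,\Sigma}(f)\mid\mathcal F]\ge\bar\Phi\Big(\frac{(q\tau-\lambda)_+}{\sqrt{1-q^2(1-s^2)}}\Big)-\delta_n.$$

*Proof.* The density of $N(\mu,\Sigma)$ relative to $N(0,I)$ is $\ell(\theta^Tx)$ for a fixed $\ell\in L^2(\varphi)$. Expand $\ell=\sum_j\ell_j\mathrm{He}_j$ in orthonormal Hermite polynomials. By Mehler's formula, the Gaussian law with parameters
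$$\bar\mu=q\tau v,\qquad\bar\Sigma=I-q^2(1-s^2)vv^T$$
has relative density $\sum_j\ell_jq^j\mathrm{He}_j(v^Tx)$. The expected squared $L^2(N(0,I))$ distance between this function and $\mathbb E[\ell(\theta^Tx)\mid\mathcal F]$ is
$$\sum_j\ell_j^2\,\mathbb E\big[(\theta^T\theta')^j-2q^j(\theta^Tv)^j+q^{2j}\big].$$
It tends to zero by dominated convergence. So the posterior mixture of the laws $N(\mu,\Sigma)$ approaches $N(\bar\mu,\bar\Sigma)$ in expected total variation.

The robust risk is the integral of a $[0,1]$-valued function against the law of $yx$. Hence $\mathbb E[R_{\mu,\Sigma}(f)\mid\mathcal F]$ differs from $R_{\bar\mu,\bar\Sigma}(f)$ by at most this total variation distance. When $\lambda v\in K$, also $\min(\lambda,q\tau)v\in K$, and Theorem 2.1 gives the stated bound. ∎

More samples cannot increase the minimax risk, and $\Lambda\to0$ as $\gamma\uparrow1$. It therefore suffices to treat $\gamma<1$.

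**Step 1: two priors.** Put
$$\gamma_n=\frac dn,\qquad t_n=\frac{a^2+\gamma_n}{1-\gamma_n},\qquad b^2=\frac{a^2(1+t_n)}{t_n},\quad b>0.$$
For $\vartheta=\sqrt t\,\theta$ with $|\theta|=1$, let the $\xi_i$ have the following density relative to $N(0,I)$:
$$\mathsf c(t)\exp\big\{b\vartheta^Tx-\tfrac12(\vartheta^Tx)^2\big\},\qquad \mathsf c(t)=\sqrt{1+t}\,\exp\Big\{-\frac{b^2t}{2(1+t)}\Big\}.$$
This is the model of Lemma 6.4 with $s^2=1/(1+t)$ and $\tau=b\sqrt t/(1+t)$. At $t=t_n$ we have $\tau/s=a$, so the model lies in $D_{\rm std}(r)$.

Let $\mathbb P$ be the joint law of $\theta$ and the sample when $\theta$ is uniform on the sphere and $t=t_n$. Let $\mathbb Q$ be their joint law when $\vartheta$ has Lebesgue density proportional to $\mathsf c(|\vartheta|^2)^{-n}$. This prior, of Kiefer–Schwartz type, is proper because $n>d$.

**Step 2: contiguity.** Under the second prior, $\theta$ is uniform and independent of $t$. The density of $t$ is proportional to $t^{-1}e^{n\Xi_n(t)/2}$, where
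$$\Xi_n(t)=\gamma_n\log t-\log(1+t)+\frac{b^2t}{1+t}.$$
The function $(1+t)\Xi_n'(t)=\gamma_n/t+\gamma_n-1+b^2/(1+t)$ is strictly decreasing and vanishes at $t_n$. Also $\Xi_n''(t_n)$ has a negative limit, and $\int_0^\infty t^{-1}e^{\Xi_n(t)/2}dt$ is bounded. By Laplace's method, $\sqrt n(t-t_n)$ has a nondegenerate normal limit.

The event $|t-t_n|\le n^{-1/2}$ thus has prior probability at least some fixed $p_0>0$. On this event, the sample laws at $(t_n,\theta)$ and $(t,\theta)$ have divergence $O(1)$, since they differ only in one mean and one variance, each by $O(n^{-1/2})$. By convexity,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le O(1)+\log(1/p_0).$$
Now adjoin to each model a second draw $\theta'$ from its own posterior. By the chain rule, this at most doubles the divergence. Hence events concerning $\theta$, $\theta'$ and the sample that have vanishing probability under $\mathbb Q$ also have vanishing probability under $\mathbb P$.

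**Step 3: overlaps.** Under the second prior, the posterior of $\vartheta$ is exactly $N(\bar\vartheta,\Gamma^{-1})$, where
$$\Gamma=\sum_i\xi_i\xi_i^T,\qquad\bar\vartheta=b\,\Gamma^{-1}\sum_i\xi_i.$$
Since $\Gamma\succeq n\hat\Sigma$, $t=O_P(1)$ and $\gamma<1$, the singular value bound of Section 6.1 gives $\|\Gamma^{-1}\|=O_P(1/n)$.

The compression of $\Gamma$ to $\theta^\perp$ is a standard Wishart matrix of dimension $d-1$ with $n$ degrees of freedom. By the Marchenko–Pastur law and the same singular value bound, the trace of its inverse tends to $\gamma/(1-\gamma)$. By interlacing, that trace differs from $\operatorname{tr}\Gamma^{-1}$ by at most $\|\Gamma^{-1}\|$.

Let $\vartheta,\vartheta'$ be the two posterior draws. Conditional Chebyshev inequalities give, in probability,
$$|\vartheta-\bar\vartheta|^2\to\frac\gamma{1-\gamma},\qquad(\vartheta-\bar\vartheta)^T(\vartheta'-\bar\vartheta)\to0.$$
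In particular $|\bar\vartheta|=O_P(1)$, and so $\bar\vartheta^T(\vartheta-\bar\vartheta)\to0$. Since $|\vartheta|^2\to t_\infty=(a^2+\gamma)/(1-\gamma)$, we obtain $|\bar\vartheta|^2\to a^2/(1-\gamma)$. With $v=\bar\vartheta/|\bar\vartheta|$ and $q=a/\sqrt{a^2+\gamma}$, this yields
$$\theta^Tv\to q,\qquad\theta^T\theta'\to q^2.$$
By Step 2, these limits also hold under $\mathbb P$.

Apply Lemma 6.4 under $\mathbb P$, with $\mathcal F$ generated by the sample, $K=\{0\}$ and $\lambda=0$. Replacing $\tau$ and $s$ by their limits changes the test law by $o(1)$ in total variation. The resulting margin is
$$\frac{q\tau}{\sqrt{1-q^2(1-s^2)}}=\frac{qa}{\sqrt{1+(1-q^2)t_\infty}}=qa\sqrt{1-\gamma}=\Lambda.$$
So the standard Bayes risk is at least $\bar\Phi(\Lambda)-o(1)$, and Lemma 6.3 completes the proof. ∎

### 6.5 Proof of Theorem 4.3

The upper bound is in (3). For the lower bound, let $q$ attain the minimum defining $\psi$. The objective diverges at $0$ and its derivative tends to $+\infty$ at $1$, so $q\in(0,1)$. Stationarity gives
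$$\tau:=q\sqrt{\frac\gamma{1-q^2}}=\frac a{q^2}>a.$$

**Step 1: the norm.** Fix $p\in(q,1)$. Draw $N=\lceil(1-p^2)^{-d/2}\rceil$ independent uniform unit vectors $\theta_1,\dots,\theta_N$, and set
$$K=\{z:\ |\theta_j^Tz|\le\tau-a\ \text{ for all }j\},\qquad B=K/\varepsilon.$$
For large $d$ the vectors span $\mathbb R^d$ almost surely, so $B$ is the unit ball of a norm. The point $(\tau-a)\theta_j$ lies in $K$ and maximizes $\theta_j^Tz$ there. By (2), $(\tau\theta_j,I)\in D_{B,\varepsilon}(r)$ for every $j$.

Choose $J$ uniformly from $\{1,\dots,N\}$ and draw the sample from $P_{\tau\theta_J,I}$. Let $\mathcal F$ be generated by the code $(\theta_j)$ and the sample.

**Step 2: the extent of $K$.** Put $v=\hat\mu/|\hat\mu|$ and $c_j=\theta_j^Tv$. In probability,
$$|\hat\mu|^2\to\tau^2+\gamma,\qquad c_J\to\frac\tau{\sqrt{\tau^2+\gamma}}=q.$$
Given $J$, the other codewords are independent of $v$. For fixed $x\in(0,1)$, the spherical cap $\{\theta:\theta^Tv\ge x\}$ has measure $(1-x^2)^{d/2}e^{o(d)}$. Independence and a union bound therefore give
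$$\max_jc_j\to p,\qquad\max_j|c_j|\to p.$$
For any fixed $0\le\lambda<(\tau-a)/p$, it follows that $\lambda v\in K$ with high probability.

**Step 3: overlaps.** Let $J'$ be an independent draw from the posterior of $J$. The posterior weights are proportional to $\exp(n\tau|\hat\mu|c_j)$. Since $\max_jc_j-c_J\to p-q>0$, we have $\mathbb P(J'=J)\to0$. Since $c_{J'}$ and $c_J$ have the same law, $c_{J'}\to q$.

Condition on $\hat\mu$, $J$ and all the $c_j$. The vectors $\theta_j-c_jv$ are then independent and rotationally invariant in $v^\perp$. They are also independent of $J'$, whose weights are fixed by the conditioning. On $\{J\ne J'\}$, the inner product of the two selected vectors has conditional second moment at most $1/(d-1)$. Hence
$$\theta_J^T\theta_{J'}=c_Jc_{J'}+o_P(1)\to q^2.$$

**Step 4: conclusion.** Apply Lemma 6.4 with $s=1$. For each $n$, choose a spanning code for which the conditional mean of $\delta_n$ is at most $\mathbb E\delta_n$. For the resulting deterministic norms,
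$$\liminf_n\mathfrak M_B^I\ge H(q\tau-\lambda).$$
Let $\lambda\uparrow(\tau-a)/p$ and then $p\downarrow q$. The argument of $H$ tends to
$$q\tau-\frac{\tau-a}q=\frac aq-\sqrt{\gamma(1-q^2)}=\psi.$$
This proves the limit. Finally, $\psi>0$ exactly when $a>\sqrt\gamma\max_qq\sqrt{1-q^2}=\sqrt\gamma/2$, that is, when $\gamma<r^2$. ∎

## References

- Bhagoji, A. N., Cullina, D., and Mittal, P. (2019). Lower bounds on adversarial robustness from optimal transport. *NeurIPS*.
- Cai, T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. R. Stat. Soc. B*, 81.
- Dan, C., Wei, Y., and Ravikumar, P. (2020). Sharp statistical guarantees for adversarially robust Gaussian classification. *ICML*. arXiv:2006.16384.
- Deev, A. D. (1970). Representation of statistics of discriminant analysis and asymptotic expansion when space dimensions are comparable with sample size. *Soviet Math. Dokl.*, 11.
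- Dobriban, E., Hassani, H., Hong, D., and Robey, A. (2020). Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.
- Efron, B. (1975). The efficiency of logistic regression compared to normal discriminant analysis. *J. Amer. Statist. Assoc.*, 70.
- Gluskin, E. D. (1981). Diameter of the Minkowski compactum is approximately equal to $n$. *Funct. Anal. Appl.*, 15.
- Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*.
- Han, Q. (2023). Noisy linear inverse problems under convex constraints: exact risk asymptotics in high dimensions. *Ann. Statist.*, 51.
- Javanmard, A. and Soltanolkotabi, M. (2022). Precise statistical analysis of classification accuracies for adversarial training. *Ann. Statist.*, 50.
- Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Ann. Math. Statist.*, 36.
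- Li, T., Yi, X., Caramanis, C., and Ravikumar, P. (2017). Minimax Gaussian classification & clustering. *AISTATS*.
- Minsker, S., Ndaoud, M., and Shen, Y. (2025). Classification in the high dimensional anisotropic mixture framework: a new take on robust interpolation. *JMLR*, 26.
- Schmidt, L., Santurkar, S., Tsipras, D., Talwar, K., and Madry, A. (2018). Adversarially robust generalization requires more data. *NeurIPS*.
- Shannon, C. E. (1959). Probability of error for optimal codes in a Gaussian channel. *Bell System Tech. J.*, 38.
- Thrampoulidis, C., Oymak, S., and Hassibi, B. (2014). The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837. See also Regularized linear regression: a precise analysis of the estimation error, *COLT* 2015.
- Wainwright, M. J. (2019). *High-Dimensional Statistics*. Cambridge University Press.
- Wang, C. and Jiang, B. (2018). On the dimension effect of regularized linear discriminant analysis. arXiv:1710.03136.
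- Yang, H. and Yuan, M. (2026). Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.
- Zhang, Y., Peng, J., and Yang, Y. (2026). Nonparametric classification under adversarial attacks: decision-boundary geometry and optimal rates. arXiv:2611.19347.

## Appendix A: Proof of Proposition 5.1

For $\gamma\ge1$ all three claims follow from $\Psi=\Lambda=0$. Assume $\gamma<1$.

**(i)** If $\gamma>a^2/2$, then $a<\sqrt2$ and $\Lambda\le a\sqrt{2/3}$. Thus $H(\Lambda)\ge ca$ and $H(\Psi)\le a$, which proves the claim in this case.

Suppose $\gamma\le a^2/2$. Two applications of the AM–GM inequality give
$$\beta F(\beta)=\beta^2-\sqrt{\gamma(1+\beta^2)(\beta^2-a^2)}\ge\frac{(1-\gamma)\beta^2+a^2-\gamma}2\ge\beta\sqrt{(1-\gamma)(a^2-\gamma)}.$$
Also $F(\beta)=\Lambda$ at $\beta^2=(a^2+\gamma)/(1-\gamma)$. Therefore
$$\Lambda\sqrt{1-\gamma^2/a^4}\le\Psi\le\Lambda.$$
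It follows that $\Lambda-\Psi\le\gamma^2/a^3$ and $\Lambda^2-\Psi^2\le1/2$, so
$$H(\Psi)-H(\Lambda)\le e^{1/4}\varphi(\Lambda)\,\gamma^2/a^3.$$
On the other hand, $a^2-\Lambda^2=a^2\gamma(1+a^2)/(a^2+\gamma)\ge2\gamma/3$. Hence
$$H(\Lambda)\ge\frac1a\int_\Lambda^at\varphi(t)\,dt\ge\frac{\varphi(\Lambda)}a(1-e^{-\gamma/3})\ge\frac{c\gamma\,\varphi(\Lambda)}a.$$
Dividing the last two displays proves (i).

**(ii)** For $r>1/2$ the claim follows from (i). For $r\le1/2$, in view of (i), it suffices to show $H(\Psi)\le(1+Cr^2)H(\psi)$. If $\gamma\ge r^2$, then $H(\psi)=H(0)\ge H(\Psi)$. So assume $\gamma<r^2$, in which case $\psi>0$.

By (12), a minimizer of $F$ satisfies $1+\beta^2\le T^2$, where $T=\sqrt{(1+a^2)/(1-\gamma)}\ge1$. Let $k(y)=(1-y^2)^{-1/2}-1$. Its power series shows that $k(y)\ge T^2k(y/T)$. Substituting $y=\sqrt{1-a^2/\beta^2}$ gives
$$a-\Psi\le\max_{0\le y<1}\{T\sqrt\gamma\,y-ak(y)\}\le T^2\max_{0\le y<1}\{\sqrt\gamma\,y-ak(y)\}=T^2(a-\psi).$$
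Since $H(\Psi)\le\varphi(0)(a-\Psi)$ and $H(\psi)\ge\varphi(a)(a-\psi)$, the ratio is at most $e^{a^2/2}T^2\le1+Cr^2$.

**(iii)** Put $x=\beta^{-2}\in(0,a^{-2}]$. Then $F(\beta)>0$ exactly when $\gamma(1+x)(1-a^2x)<1$. The supremum of $(1+x)(1-a^2x)$ on this interval is $1$ if $a\ge1$. If $a<1$, it is attained and equals $(1+a^2)^2/(4a^2)$. The minimum of $F$ is attained because $F(\beta)\to\infty$ as $\beta\to\infty$, and the claim follows with $a=r/2$. ∎
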